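# Near injectivity replaces differentiability in approximation by neural networks of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a function $\sigma$ nearly injective if, for each $\varepsilon>0$, there is an interval $I$ in which any two points at least $\varepsilon|I|$ apart have different images. For an arbitrary continuous node function $\sigma$, we prove that multilayer perceptrons with $d+3$ nodes per layer separate all pairs of disjoint compact subsets of $\mathbb R^d$, for every $d$, if and only if $\sigma$ is nearly injective and not affine. If $\sigma$ is nonconstant and of bounded variation on some interval, the same condition is necessary and sufficient for networks with $d+d'+2$ nodes per layer to be dense in $\mathscr C(\mathbb R^d;\mathbb R^{d'})$ for all $d$ and $d'$. We also determine all continuous monotone node functions for which some bounded width suffices, and all moduli of continuity that guarantee this for nonaffine node functions.

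*Keywords:* Approximation; Neural network; Bounded width; Node function; Singular function

## 1. Introduction and statement of results

This paper asks which continuous node functions give the approximation property to networks of bounded width and unrestricted depth. When the width is free, the corresponding questions have exact answers. One hidden layer suffices if and only if the node function is not a polynomial [11], and several layers suffice if and only if it is not affine [3].

Gripenberg [4] showed that $d+d'+2$ nodes per layer are enough for maps from $\mathbb R^d$ to $\mathbb R^{d'}$ if the node function is twice continuously differentiable near a point where its second derivative is not zero. Kidger and Lyons [8] obtained the same width for nonaffine continuous functions with a continuous nonzero derivative at one point. They also treated certain nowhere differentiable perturbations of the sine. Much later work concerns the least possible width, see [1,5,12,14,17]. Recent results for general node functions still assume a derivative [7] or work with definable classes [10].

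The bounded-width theorems for general classes of node functions that we know of all use the fact that a single node can approximate the identity. This is what carries data from layer to layer. It can fail even for strictly increasing functions, and we show that it is not needed. The relevant condition is that a single node can keep distant points apart.

Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous and acts on vectors componentwise. Intervals have positive length, and $\mathscr C(\mathbb R^d;\mathbb R^{d'})$ has the topology of uniform convergence on compact sets.

**Definition 1.** The set $\mathcal N(d,d',k)$ consists of all maps
$$T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_1:\mathbb R^d\to\mathbb R^{d'},\qquad L\ge2,$$
where the $T_j$ are affine and every intermediate space has dimension at most $k$. A real function *separates $A$ from $B$* if it is positive on $A$ and negative on $B$. We say that $\mathcal N(d,1,k)$ *separates compact sets* if it contains such a function for all disjoint compact $A,B\subset\mathbb R^d$.

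A function $t\mapsto a_1\sigma(a_2t+a_3)+a_4$ is called a *node*. A composition of $T$ nodes is a *chain of length $T$*.

**Definition 2.** The function $\sigma$ is *nearly injective* if for every $\varepsilon>0$ there is a compact interval $I$ such that
$$\sigma(x)\ne\sigma(y)\quad\text{whenever }x,y\in I,\ |x-y|\ge\varepsilon|I|.\tag{1}$$
It is *nearly monotone* if there are nodes $w_n$, uniformly bounded on $[0,3]$, such that
$$w_n(1)=0,\quad w_n(2)=1,\quad w_n(y)\ge w_n(x)-1/n\quad(0\le x\le y\le3).\tag{2}$$

Both properties hold if $\sigma$ has a finite nonzero derivative somewhere, or is strictly monotone on some interval. The second holds whenever $\sigma$ is nonconstant and of bounded variation on some interval (Lemma 8).

Our first theorem assumes nothing about $\sigma$ except continuity.

**Theorem 3.** *The following are equivalent.*

(a) *$\sigma$ is nearly injective and not affine.*

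(b) *$\mathcal N(d,1,d+3)$ separates compact sets for every $d\ge1$.*

(c) *$\mathcal N(d,1,2d-2)$ separates compact sets for some $d\ge2$.*

The second gives the exact scope of the conclusion of [4] among nearly monotone functions.

**Theorem 4.** *Assume that $\sigma$ is nearly monotone. Then $\mathcal N(d,d',d+d'+2)$ is dense in $\mathscr C(\mathbb R^d;\mathbb R^{d'})$ for all $d,d'\ge1$ if and only if $\sigma$ is nearly injective and not affine. The condition is necessary also without near monotonicity.*

For monotone functions this settles the problem for all widths.

**Corollary 5.** *Let $\sigma$ be monotone and not affine. If there is $c>0$ such that every compact interval $I$ contains an interval of length $c|I|$ on which $\sigma$ is constant, then $\mathcal N(d,d',k)$ is not dense for any $d,d',k$. Otherwise $\mathcal N(d,d',d+d'+2)$ is dense for all $d,d'$.*

Thus every strictly increasing nonaffine continuous function works. The Cantor function, extended by constants, fails at every bounded width, although it is a sigmoid to which Cybenko's theorem [2] applies.

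**Corollary 6.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing.*

(a) *Suppose that $\liminf_{t\downarrow0}t^{-\alpha}\omega(t)=0$ for every $\alpha\in(0,1)$. If $\sigma$ is not affine and has modulus of continuity $O(\omega)$ on some interval where it is not constant, then $\mathcal N(d,d',d+d'+2)$ is dense for all $d,d'$.*

(b) *For any other $\omega$ there is a bounded, nondecreasing, nonconstant $\sigma$ with modulus of continuity $O(\omega)$ for which no $\mathcal N(d,d',k)$ is dense.*

In particular, Hölder continuity of all orders below one is sufficient for a nonaffine node function, but no single such order is.

Two questions remain open. We do not know whether near monotonicity can be dropped from the sufficiency part of Theorem 4. Nor do we characterize the nonmonotone functions for which some larger bounded width suffices. Section 5 shows that a Weierstrass function is of this kind, and that the factor $2$ in Theorem 3(c) cannot be increased.

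The main step is a result about networks of width one. Consider the following properties of $\sigma$.

- **(Id)** The function $t$ is a uniform limit of nodes on $[-1,1]$.
- **(Ramp)** The function $\max\{t,0\}$ is a uniform limit of chains on $[-1,1]$.
- **(Gate)** For each $\varepsilon\in(0,\frac14)$ there is a chain $\theta$ of length two such that $|\theta|\le\varepsilon$ on $[-1,-\varepsilon]$, $\theta\ge1-\varepsilon$ on $[\varepsilon,1]$, and $\theta\ge-\varepsilon$ on $[-1,1]$.
- **(Switch)** The same holds with the additional requirement $\theta\le1+\varepsilon$ on $[-1,1]$.

**Proposition 7.** *If $\sigma$ is nearly monotone, then* (Id), (Ramp) *or* (Switch) *holds. If $\sigma$ is nearly injective, then* (Id), (Ramp) *or* (Gate) *holds.*

If a nearly monotone $\sigma$ satisfies neither (Id) nor (Switch), a limit of nodes is a singular function whose mean slope can be raised or lowered by passing to suitable subintervals. One threshold then prescribes the behaviour of a node at all scales simultaneously, up to bounded factors. We use this to spread a finite set over widely separated scales, adjust its points independently there, and bring it back.

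The rescaling argument is in the spirit of tangent measures [13]. The division of a layer into input, output and working nodes comes from [4,5,8], and step functions made by composing nodes are used in [17].

## 2. Proof of Proposition 7

The class of nodes is invariant under affine changes of the argument and of the value. Suppose that $T$ functions are uniform limits of nodes on compact intervals, each mapping its interval into the next. Then their composition is a uniform limit of chains of length $T$. To see this, choose the approximating nodes from the last to the first, using the continuity of those already chosen.

A function $u$ on an interval is called *$\delta$-increasing* if $u(y)>u(x)$ whenever $y-x\ge\delta$. The pairs $x<y$ in (1) form a connected set. Hence, if $\sigma$ is nearly injective, there is a $\delta$-increasing node on every compact interval, for every $\delta>0$.

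For an interval $J$, we write $3J$ for the concentric interval of three times the length.

**Lemma 8.** *Suppose that, on some compact interval, a nonconstant function of bounded variation is a uniform limit of nodes. Then $\sigma$ is nearly monotone.*

**Proof.** Let $V>0$ be the total variation of this continuous function. Let $V(J)$ and $\Delta(J)$ be its variation and its absolute increment on a subinterval $J$, and put $D(J)=V(J)-\Delta(J)$. Divide the interval into equal parts $J_1,\dots,J_m$. With sums over $1<i<m$, we have, as $m\to\infty$,
$$\sum\Delta(J_i)\to V,\qquad \sum V(3J_i)\le3V,\qquad\sum D(3J_i)\to0.$$
The last relation holds because, for $i$ in a fixed residue class modulo $3$, the intervals $3J_i$ belong to a partition whose mesh tends to zero. Given $n$, we can therefore find $J=J_i$ with
$$V(3J)+8nD(3J)<4\Delta(J).$$

Rescale the function on $3J$ to a function on $[0,3]$ with values $0$ and $1$ at the points $1$ and $2$. Its total variation is less than $4$, and its positive variation is at least $1$. Since $D$ is twice the smaller of the positive and negative variations, its negative variation is less than $1/(4n)$. A sufficiently close node, normalized at $1$ and $2$, satisfies (2) and is bounded by $5$. ∎

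**Lemma 9.** *Let $w_n$ be nodes with $w_n(1)=0$, $w_n(2)=1$ and*
$$w_n(y)\ge w_n(x)-1/n\quad\text{for }x,y\in[0,3],\ y-x\ge1/n.$$

(a) *If* (Gate) *fails, then $\sigma$ is nearly monotone.*

(b) *If the $w_n$ are uniformly bounded on $[0,3]$ and* (Switch) *fails, then a subsequence converges locally uniformly on $(0,3)$ to a continuous strictly increasing function.*

**Proof.** Pass to a subsequence that converges at the rational points to a nondecreasing function $\varphi$ with values in $[-\infty,\infty]$. For rational $r<s$, on any compact subset of $(r,s)$, we have
$$w_n(r)-1/n\le w_n\le w_n(s)+1/n\quad\text{for large }n.\tag{3}$$

Suppose that $\varphi(c-)<\varphi(c+)$ at a point $c\in(0,3)$, and that at least one of these limits is finite. After affine changes, which may reverse both axes, we can assume $\varphi(c-)=0$ and $\varphi(c+)\in\{1,\infty\}$. Given $\varepsilon$, choose first $h>0$ small and then $n$ large. By (3), the node $g_\varepsilon(t)=w_n(c+ht)$ satisfies the inequalities in (Gate). If both limits are finite, it satisfies those in (Switch). A chain of length two with the same properties is
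$$g_{\varepsilon'}\bigl((g_\varepsilon-\tfrac12)/M\bigr),\qquad M=1+\max_{[-1,1]}|g_\varepsilon|,\quad \varepsilon'=\min\{\varepsilon,1/(4M)\}.$$

(a) At each point of $[1,2]$, at least one of the one-sided limits is finite. Hence $\varphi$ has no jump there. By (3), the convergence is uniform on $[1,2]$. The limit is nondecreasing and nonconstant, so Lemma 8 applies.

(b) Now $\varphi$ has no jump in $(0,3)$, so it extends continuously and the convergence is locally uniform. If $\varphi$ is not strictly increasing, some maximal interval of constancy has an endpoint in $(0,3)$. Rescaling near this point, and reversing both axes if necessary, gives a nondecreasing uniform limit of nodes $\rho$ that vanishes on $[-1,0]$ and is positive on $(0,1]$. The function
$$t\mapsto1-\rho\Bigl(\frac{\rho(\varepsilon)-\rho(t)}{\rho(1)}\Bigr)\Big/\rho\Bigl(\frac{\rho(\varepsilon)}{\rho(1)}\Bigr)$$
is nondecreasing, equals $0$ on $[-1,0]$, and equals $1$ on $[\varepsilon,1]$. It is a uniform limit of chains of length two. This gives (Switch), a contradiction. ∎

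If $\sigma$ is nearly injective, Lemma 9(a) applies to normalized $1/n$-increasing nodes. Since (Switch) implies (Gate), the second assertion of the proposition follows from the first.

For the rest of this section, assume that $\sigma$ is nearly monotone and that (Id) and (Switch) both fail. We must prove (Ramp). By Lemma 9(b) we can fix a continuous strictly increasing function $\varphi$ on $(0,3)$ that is a locally uniform limit of nodes.

**Lemma 10.** *There are constants $\kappa\in(0,\frac12]$, $C>0$ and $s_0$ with the following property. For every $h:\mathbb R\to\mathbb R$ with Lipschitz constant at most $\kappa$, there is a point $p$ such that $[p,p+e^{s_0}]\subset(0,3)$ and*
$$\psi(s)=\log\bigl(\varphi(p+e^s)-\varphi(p)\bigr),\qquad s\le s_0,$$
*satisfies*
$$\bigl|\psi(s')-\psi(s)-(s'-s)-(h(s')-h(s))\bigr|\le C\qquad(s,s'\le s_0).\tag{4}$$

**Proof.** Let $\Delta(J)$ be the increment of $\varphi$ on $J$, and let $m(J)=\Delta(J)/|J|$ be its mean slope. Call a compact interval $J$ *balanced* if $3J\subset(0,3)$ and $\Delta(3J)\le4\Delta(J)$. For such $J$, let $\varphi_J$ be the increasing rescaling of $\varphi|_{3J}$ to $[0,3]$ with $\varphi_J(1)=0$ and $\varphi_J(2)=1$.

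These functions are uniform limits of nodes and are bounded by $4$. By Lemma 9(b), every sequence $\varphi_{J_n}$ has a subsequence converging locally uniformly on $(0,3)$ to a continuous strictly increasing function $\varphi_*$. This function is again a locally uniform limit of nodes. A finite nonzero derivative of $\varphi_*$ would give (Id), so $\varphi_*'=0$ almost everywhere.

The Stieltjes measure of $\varphi_*$ is therefore singular. The symmetric derivative of a positive singular measure is infinite almost everywhere with respect to that measure [15, Theorem 7.15]. As $\varphi_*$ is strictly increasing, such points are dense.

Let $\lambda>0$. There is a compact interval $K_0\subset(1,2)$ on which $\varphi_*$ has mean slope less than $\lambda$. After a small shift, the symmetric derivative at its centre is infinite. Let $K_j$ be the concentric interval of length $3^{-j}|K_0|$, and take the first $j$ for which the mean slope on $K_j$ is at least $\lambda$. This slope lies in $[\lambda,3\lambda)$. Moreover, the increment on $3K_j=K_{j-1}$ is less than three times that on $K_j$. The same argument applies to $\varphi$ itself, so there is a balanced interval $J_0$.

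We claim that there is $c\in(0,e^{-2}]$ such that every balanced $J$ contains balanced intervals $J^+$ and $J^-$ with
$$c|J|\le|J^\pm|\le|J|/3,\qquad 1\le\pm\log\frac{m(J^\pm)}{m(J)}\le3.\tag{5}$$
Otherwise take counterexamples with $c\to0$ and pass to a limit $\varphi_*$, whose mean slope on $[1,2]$ is $1$. Apply the preceding paragraph with $\lambda=3$ and with $\lambda=1/9$. The two intervals obtained satisfy the required inequalities for slopes and increments strictly. These inequalities therefore hold far out in the subsequence, a contradiction.

Since all the limits $\varphi_*$ are strictly increasing, the same compactness gives $c'\in(0,1)$ such that
$$\varphi(p+c|J|)-\varphi(p)\ge c'\Delta(J)\quad\text{for all balanced }J\text{ and all }p\in J.\tag{6}$$

Put $\kappa=1/\log(1/c)$. We construct balanced intervals $J_0\supset J_1\supset\cdots$ and write
$$s_j=\log|J_j|,\qquad E_j=\log m(J_j)-h(s_j).$$
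Adding a constant to $h$, assume $E_0=0$. Take $J_{j+1}=J_j^+$ if $E_j\le0$, and $J_{j+1}=J_j^-$ otherwise. By (5), $|h(s_{j+1})-h(s_j)|\le1$. Thus $E_{j+1}-E_j$ lies in $[0,4]$ in the first case and in $[-4,0]$ in the second. It follows that $|E_j|\le4$ for all $j$.

Let $p$ be the common point of the $J_j$. For $s_{j+1}\le s\le s_j$, inequality (6) and the definition of balance give
$$c'\Delta(J_j)\le\varphi(p+e^s)-\varphi(p)\le4\Delta(J_j).$$
Since $\log\Delta(J_j)=s_j+h(s_j)+E_j$, we get
$$|\psi(s)-s-h(s)|\le5+1/\kappa+\log(4/c').$$
This proves (4). ∎

We now prove (Ramp). A *configuration* is a tuple $0<x_1<\dots<x_N$, and its *gaps* are the numbers $\log(x_{i+1}/x_i)$. A *move* applies to it a map
$$t\mapsto a\bigl(\varphi(p+bt)-\varphi(p)\bigr),\qquad a,b>0,\quad bx_N\le e^{s_0},$$
with $p$ from Lemma 10. On $[0,x_N]$ this map is strictly increasing, fixes $0$, and is a uniform limit of nodes. On logarithms it acts by a translation into $(-\infty,s_0]$, followed by $\psi$ and another translation. Fix
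$$H>\max\{NC,\,3C/\kappa\}.$$

*Step 1. Every configuration can be moved to one with all gaps at least $H$.*

Take $h(s)=\kappa s$. By (4),
$$\psi(s)-\psi(s-\gamma)\ge(1+\kappa)\gamma-2C\qquad(\gamma>0).\tag{7}$$
Hence a gap that is at least $H$ cannot decrease, whatever translation is used.

For any $\gamma>0$, apply (7) to a long interval made up of consecutive intervals of length $\gamma$, as far to the left as we wish. At least one of these is stretched by a factor $1+\kappa/2$ or more. Thus any chosen gap can be multiplied by at least this factor. We repeat this until that gap reaches $H$, and then turn to the next gap.

*Step 2. Every configuration can be reached from one with all gaps at least $H$.*

Take $h(s)=-\kappa s$. The function $\psi^{-1}$ is increasing and is defined on a half-line unbounded to the left. By (4), its increment over an interval of length $\gamma$ is at least
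$$\frac{\gamma-C}{1-\kappa}\ge(1+\kappa)\gamma-2C.$$
So Step 1 applies to the inverse moves.

*Step 3. If two configurations have all gaps at least $H$, the first can be moved so that each gap is within $C$ of the corresponding gap of the second.*

Choose $h$ piecewise linear with breakpoints at the translated logarithms. By (4), one move changes the gaps $\gamma_i$ by any prescribed amounts $b_i$ with $|b_i|\le\kappa\gamma_i$, up to errors of at most $C$.

Join the two gap vectors by a finite sequence of vectors whose entries are at least $H$ and change by at most $C$ at each step. Suppose the current gaps are within $C$ of one of these vectors. Aiming at the next requires $|b_i|\le2C\le\kappa(H-C)$, which is allowed. The claim follows by induction.

Now let $g$ be an increasing homeomorphism of $[0,1]$. By Step 2, some moves take a configuration $(y_i)$ with gaps at least $H$ to $(g(i/N))_{i=1}^N$. By Steps 1 and 3, other moves take $(i/N)_{i=1}^N$ to a configuration $(x_i)$ whose gaps are within $C$ of those of $(y_i)$. Choose the last factor $a$ so that $x_N=y_N$. Then $|\log x_i-\log y_i|\le NC<H$, and with $y_0=0$ we get
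$$y_{i-1}<x_i<y_{i+1}\qquad(1\le i<N).$$
The composition $F$ of all these moves is an increasing homeomorphism of $[0,1]$ with
$$g\bigl(\tfrac{i-1}N\bigr)<F\bigl(\tfrac iN\bigr)<g\bigl(\tfrac{i+1}N\bigr)\qquad(1\le i<N).$$
Letting $N\to\infty$ shows that $g$ is a uniform limit of chains. Since $\max\{t,0\}$ is a uniform limit of strictly increasing continuous functions on $[-1,1]$, (Ramp) follows. ∎

## 3. Proof of Theorems 3 and 4: sufficiency

Let $\sigma$ be nearly injective and not affine. By Proposition 7 it is enough to treat the four cases below. Density implies separation of compact sets, and after an affine change we may work on $Q=[0,1]^d$.

**The case (Id).** If $\sigma$ is a polynomial, the theorem of [4] quoted in the introduction applies. Otherwise, by [11], sums $\sum_j\mathbf c_j\sigma(\langle\mathbf a_j,\mathbf x\rangle+b_j)$ are dense in $\mathscr C(Q;\mathbb R^{d'})$. As in [8], evaluate one term per layer, while $d+d'$ identity units hold the input and the partial sum. Replacing the identity units by sufficiently accurate nodes gives density at width $d+d'+1$.

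**The case (Ramp).** The previous case applies to the node function $\max\{t,0\}$. In a network with that node function, replace every node by $M\theta(t/M)$. Here $M$ exceeds the absolute values of all arguments that occur, and $\theta$ is one chain sufficiently close to $\max\{t,0\}$. All the replacements have the same length, so the width remains $d+d'+1$.

**The case (Gate): separation.** We call a function on $Q$ *available at layer $t$* if it is an affine function of the outputs of that layer.

Fix $\delta>0$, and suppose that $U$ is continuous and $\delta$-increasing on $[0,1]$. By compactness, there is $\gamma>0$ with $U(y)-U(x)\ge\gamma$ whenever $y-x\ge\delta$. Composing $U$ with a node that is $\gamma$-increasing on an interval containing its range gives another $\delta$-increasing function. Starting from $U_0(x)=x$, we can thus reserve $d$ nodes per layer so that
$$U_t(x_1),\dots,U_t(x_d)$$
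are available at every layer $t$, with $U_t$ $\delta$-increasing. These nodes are fixed from now on. At every layer, for every $a$ and $i$, some available function separates $\{x_i\le a\}$ from $\{x_i\ge a+\delta\}$ in $Q$.

The following step uses one more node in each of two layers. Let $E,E',F\subset Q$ be compact. Suppose that $z$, available at layer $t$, separates $E$ from $F$. Suppose also that $\ell$, available at layer $t+2$ from other nodes, separates $E'$ from $F$. Take $M>2\max|\ell|$, $M'>\max|z|$ and $\theta$ from (Gate). For small $\varepsilon$,
$$\ell+M\theta(z/M')\quad\text{separates }E\cup E'\text{ from }F.\tag{8}$$
Indeed, the added term is at least $M(1-\varepsilon)$ on $E$, at least $-M\varepsilon$ on $E'$, and at most $M\varepsilon$ on $F$. By changing signs we can also form unions on the negative side. With $\ell=-1$ and $E'=\emptyset$, the step just carries a separation forward by two layers.

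Let $A,B\subset Q$ be compact, at distance at least $2\delta$ in the maximum norm. Cover $A$ by finitely many sets
$$R_j=\{\mathbf x\in Q:\|\mathbf x-\mathbf a^j\|_\infty\le\delta\},\qquad\mathbf a^j\in A,\quad1\le j\le m.$$
For each $j$, the $2d$ sets $\{\pm(x_i-a_i^j)\ge2\delta\}$ cover $B$. Each of them can be separated from $R_j$ at every layer. Hence one working node per layer, starting from the constant $1$, separates $R_j$ from $B$ after $4d$ layers.

Meanwhile, a second working node carries a separation of $R_1\cup\dots\cup R_{j-1}$ from $B$. In the last two of these layers it incorporates $R_j$ by (8). After $4dm$ layers, a function separating $A$ from $B$ is available. This uses $d+2$ nodes per layer and completes the proof of (a)$\Rightarrow$(b) in Theorem 3. The construction can start at any layer, and its length does not depend on where it starts.

**The case (Switch): uniform approximation.** Here $\sigma$ is also nearly monotone. Apply a switch to the separating function just constructed. For any $\eta>0$, we obtain an available function within $\eta$ of some $\chi:Q\to[0,1]$ that equals $1$ on $A$ and $0$ on $B$. The number of layers used, $4dm+2$, is *independent of $\eta$*.

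We may assume that each component $f$ of the target takes values in $[0,1]$. Fix $N$ and put
$$A_j=\{f\ge j/N\},\qquad B_j=\{f\le(j-1)/N\},\qquad1\le j\le N.$$
Choose one $\delta$ that serves all these pairs, for all components. Treat the pairs successively, in the order of increasing $j$ for each component, with the same $d+2$ nodes per layer. This fixes the total number $T$ of hidden layers.

For a given component, it also fixes the layers $t_1<\dots<t_N$ at which approximations $\theta_j$ of the corresponding functions $\chi_j$ become available. Their accuracies can still be chosen independently. We use one further node per layer for this component.

For every $\eta>0$ there are a node $v$ and a continuous nondecreasing map $\bar v$ of $[0,1]$ onto itself with $|v-\bar v|\le\eta$ on $[0,1]$. Indeed, with $w_n$ from (2) and $n\ge1/\eta$, take
$$v(y)=w_n(1+y),\qquad \bar v(y)=\min\Bigl\{1,\max_{[0,y]}v\Bigr\}.$$

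We choose such pairs backwards, starting from $\eta_T=1/N$. Given $\eta_t$, choose $v_t,\bar v_t$ with $|v_t-\bar v_t|\le\eta_t/3$. Then choose $\eta_{t-1}>0$ so that
$$|v_t(y)-v_t(y')|\le\eta_t/3\quad\text{if }y'\in[0,1],\ |y-y'|\le\eta_{t-1}.$$
Finally require $|\theta_j-\chi_j|\le\eta_{t_j}/3$.

Set $\lambda_{T,m}=m/N$ for $0\le m\le N$, and let $\lambda_{t-1,m}$ be the least preimage of $\lambda_{t,m}$ under $\bar v_t$. These numbers increase with $m$, and $\lambda_{t,0}=0$. Put $c_j=\lambda_{t_j,j}-\lambda_{t_j,j-1}\in[0,1]$. Define $y_0=0$ and
$$y_t=\begin{cases}v_t(y_{t-1})+c_j\theta_j&\text{if }t=t_j,\\ v_t(y_{t-1})&\text{if }t\notin\{t_1,\dots,t_N\}.\end{cases}$$
Then $y_t$ is available at layer $t$. Define $\bar y_t$ in the same way, using $\bar v_t$ and $\chi_j$.

Consider a point where $(m-1)/N\le f\le m/N$, with $1\le m\le N$. There $\chi_j=1$ for $j<m$ and $\chi_j=0$ for $j>m$. By induction,
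$$\bar y_{t_j}=\lambda_{t_j,j}\quad(j<m),\qquad\lambda_{t,m-1}\le\bar y_t\le\lambda_{t,m}\quad(t\ge t_m).$$
In particular, $\bar y_t$ always lies in $[0,1]$, and $|\bar y_T-f|\le1/N$. A second induction gives $|y_t-\bar y_t|\le\eta_t$. Hence $|y_T-f|\le2/N$ on $Q$. The total width is $d+2+d'$, which proves sufficiency in Theorem 4. ∎

## 4. Proof of Theorems 3 and 4: necessity

Taking $d=5$ gives (b)$\Rightarrow$(c) in Theorem 3, and the density in Theorem 4 implies (b). It remains to prove (c)$\Rightarrow$(a). If $\sigma$ is affine, so are all the networks, and they cannot separate the midpoint of a segment from its ends.

Assume therefore that $\sigma$ is not nearly injective. Then there is $\varepsilon_0\in(0,1]$ such that every compact interval $I$ contains two points, at distance at least $\varepsilon_0|I|$, where $\sigma$ takes equal values. We shall use this to find coincidences in the whole first layer.

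We need horizontal chords of a common length for several functions. The next lemma is a quantitative form of the observation, going back to Hopf [6], that the lengths which do not occur form an additive set.

**Lemma 11.** *Let $g$ be continuous on $[0,L]$ with $g(0)=g(L)$. Let $n\ge2$ be an integer and $0<H\le L/n$. The set of $\lambda\in(0,H)$ for which $g(t+\lambda)\ne g(t)$ for all $t\in[0,L-\lambda]$ has measure at most $4H/n$.*

**Proof.** For such $\lambda$, the difference $g(t+\lambda)-g(t)$ has constant sign. By symmetry it is enough to show that the open set $U$ of those $\lambda$ for which it is positive has measure at most $2H/n$.

Suppose not, and take $q\in U$. The interval $(0,H)$ is covered by at most $2H/q$ intervals of length $q$. Hence the image of $U$ in the circle $\mathbb R/q\mathbb Z$ has normalized measure greater than $1/n$.

For nonempty open subsets of a circle with normalized measure $\mu$, we have $\mu(X+Y)\ge\min\{1,\mu(X)+\mu(Y)\}$ by [9]. Also, $X+Y$ is the whole circle if $\mu(X)+\mu(Y)>1$. Therefore
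$$L\equiv\lambda_1+\dots+\lambda_n\pmod q$$
for some $\lambda_i\in U$. Their sum is less than $L$, so by adding copies of $q$ we can write $L$ as a sum of elements of $U$. This gives $g(L)>g(0)$, a contradiction. ∎

Fix $d\ge2$, put $c=\varepsilon_0/(32d)$, and let
$$\mathcal K=\{(\mathbf x,\mathbf u,\mathbf z)\in(\mathbb R^d)^3:\ |\mathbf x|\le d,\ |\mathbf u|=1,\ c\le|\mathbf z|\le1\},$$
where $|\cdot|$ is the Euclidean norm.

**Lemma 12.** *For any real affine functions $\ell_1,\dots,\ell_{2d-2}$ on $\mathbb R^d$, there is $(\mathbf x,\mathbf u,\mathbf z)\in\mathcal K$ such that*
$$\sigma(\ell_i(\mathbf x+t\mathbf u))=\sigma(\ell_i(\mathbf x+\mathbf z+t\mathbf u))\quad\text{for all }i\text{ and all }t\in\mathbb R.\tag{9}$$

**Proof.** Since $\mathcal K$ is compact and $\sigma$ is continuous, it suffices to treat a dense set of tuples $(\ell_i)$. We may thus assume that the kernel $V$ of the linear part of $\ell_{2d-2}$ has dimension $d-1$. Let $\mathbf a_i\in V$ be the gradient of $\ell_i|_V$ for $i\le2d-3$. We may also assume that any $d-1$ of these vectors are independent.

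For an index set $P$, let $\operatorname{vol}P$ be the $|P|$-dimensional volume spanned by the $\mathbf a_i$, $i\in P$, with $\operatorname{vol}\emptyset=1$. Partition $\{1,\dots,2d-3\}$ into sets $P$ and $R$ of sizes $d-2$ and $d-1$ so that $\operatorname{vol}P\cdot\operatorname{vol}R$ is maximal.

Let $\mathbf v\in V$ be a unit vector orthogonal to all $\mathbf a_i$, $i\in P$. Let $(\mathbf a_i^*)_{i\in R}$ be the basis of $V$ dual to $(\mathbf a_i)_{i\in R}$, and put $h_i=\langle\mathbf a_i,\mathbf v\rangle$. For $i\in R$, maximality gives
$$|h_i|\,|\mathbf a_i^*|=\frac{\operatorname{vol}(P\cup\{i\})}{\operatorname{vol}P}\cdot\frac{\operatorname{vol}(R\setminus\{i\})}{\operatorname{vol}R}\le1.\tag{10}$$

Each function $g_i(t)=\sigma(\ell_i(\mathbf 0)+h_it)$ takes equal values at two points of $[0,1]$ at distance at least $\varepsilon_0$. Apply Lemma 11 between these points, with $n=16d$ and $H=2c$. The exceptional sets for $i\in R$ have total measure less than $H/4$. Hence there are $\lambda\in(c,2c)$ and $t_i\in[0,1]$ with $g_i(t_i+\lambda)=g_i(t_i)$ for all $i\in R$. Put
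$$\mathbf x=\sum_{i\in R}t_ih_i\mathbf a_i^*,\qquad\mathbf z=\lambda\mathbf v.$$
Choose a unit vector $\mathbf u\in\mathbb R^d$ annihilated by the linear parts of the $d-1$ functions $\ell_i$, $i\in R$. By (10), the triple lies in $\mathcal K$. For $i\in R$, the two sides of (9) are $g_i(t_i)$ and $g_i(t_i+\lambda)$. For every other $i$, the linear part of $\ell_i$ annihilates $\mathbf z$. ∎

To finish, we construct disjoint compact sets $A,B$ such that every triple in $\mathcal K$ satisfies
$$\mathbf x+t\mathbf u\in A,\qquad\mathbf x+\mathbf z+t\mathbf u\in B\quad\text{for some }t.\tag{11}$$
By Lemma 12, no network with at most $2d-2$ nodes in its first hidden layer can then separate $A$ from $B$.

Take a grid of closed cubes of small diameter $h$. Colour its vertices in the ball of radius $d+3$ about the origin red or blue, independently and with equal probabilities. Let $A$ be the union of the cubes with all vertices red, and $B$ the union of those with all vertices blue. These sets are disjoint, because grid cubes that meet share a vertex.

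Choose $O(h^{-3d})$ triples in $\mathcal K$ so that every triple is within $h$ of one of them in each of its three components. For a chosen triple, consider the numbers $t=0,9h,18h,\dots$ not exceeding $c/2$. For small $h$, the closed balls of radius $4h$ about all the points $\mathbf x+t\mathbf u$ and $\mathbf x+\mathbf z+t\mathbf u$ are pairwise disjoint.

Call $t$ successful if all vertices in its first ball are red and all vertices in its second ball are blue. These events are independent, and each has probability at least some $q>0$ depending only on $d$. The probability that some chosen triple has no successful $t$ is at most
$$O(h^{-3d})\,(1-q)^{c/(18h)},$$
which is less than $1$ for small $h$.

Fix a colouring for which every chosen triple has a successful $t$. For an arbitrary triple, use the successful $t$ of a nearby chosen one. The two points in (11) are within $3h$ of the corresponding centres, so the cubes containing them lie in the two balls. This proves (11), and with it Theorems 3 and 4. ∎

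## 5. Proofs of the corollaries, and two examples

**Proof of Corollary 5.** By Lemma 8, $\sigma$ is nearly monotone. A monotone function with equal values at two points is constant between them. Hence, if there is no such $c$, then $\sigma$ is nearly injective and Theorem 4 applies.

If $c$ exists, restrict a network to the unit segment of the first coordinate axis. Pass to a subinterval once for each node of the first hidden layer. This gives a segment of length $c^k$ on which that layer, and therefore the network, is constant. So the function $x_1$ cannot be approximated with error less than $c^k/2$. ∎

**Proof of Corollary 6.** (a) By Section 3 it suffices to prove (Id). Suppose that it fails. We claim that, for some $n\ge2$, every compact interval $I$ has among its $n$ equal parts an interval $I'$ with
$$\operatorname{osc}_{I'}\sigma\ge\frac{1+1/n}{n}\operatorname{osc}_I\sigma.$$
Otherwise rescaling gives nodes $w_n$ that map $[0,1]$ onto itself and satisfy
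$$|w_n(x)-w_n(y)|\le(1+1/n)(|x-y|+2/n).$$
A subsequence then converges uniformly to a $1$-Lipschitz map of $[0,1]$ onto itself. This map is $t$ or $1-t$, which gives (Id). The claim follows.

Iterating the claim inside the given interval shows that $\omega(t)$ is at least a positive multiple of $t^\alpha$ for all small $t$, where $\alpha=1-\log(1+1/n)/\log n\in(0,1)$. This contradicts the hypothesis.

(b) In this case $t^\alpha=O(\omega(t))$ for some $\alpha\in(0,1)$. Put $r=2^{-1/\alpha}<\frac12$. Let $\sigma$ be the Cantor function of the symmetric Cantor set with ratio $r$, extended by constants. It is Hölder continuous of order $\alpha$.

If $|I|>3$, or if the middle third of $I$ misses the Cantor set, then $\sigma$ is constant on a subinterval of length $|I|/3$. Otherwise $I$ contains an interval of the construction of length at least $r|I|/3$, and $\sigma$ is constant on its middle gap. Corollary 5 applies with $c=r(1-2r)/3$. ∎

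**Example 13.** Let $\sigma$ be the distribution function of the measure on $[0,1]$ that divides the mass of each dyadic interval between its halves in a fixed positive ratio different from $1$, see [16]. It is continuous and strictly increasing on $[0,1]$, so width $d+d'+2$ gives density.

Yet (Id) fails. An interval on which the normalized function is nearly affine must lie almost entirely in $[0,1]$. It then contains a dyadic interval of at least a fifth of its length, and the fixed ratio on that interval prevents convergence to an affine function. Thus the methods of [4,8] do not apply to this function.

**Example 14.** Let $\sigma(t)=\sum_{j\ge0}10^{-j}\cos(100^jt)$. Since $\sigma(t)-\frac1{10}\sigma(100t)=\cos t$, width $2(d+d'+2)$ gives density by [4].

However, $\sigma$ is not nearly injective. If $|I|\ge4\pi$, periodicity gives equal values at distance at least $|I|/2$. Otherwise choose $n\ge1$ so that $h=\pi100^{-n}$ satisfies $4h\le|I|<400h$. Choose $x\in2h\mathbb Z$ with $[x,x+2h]\subset I$.

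The term $j=n$ contributes $-2\cdot10^{-n}$ to $\sigma(t+h)-\sigma(t)$ at $t=x$, and $2\cdot10^{-n}$ at $t=x+h$. The other terms together contribute at most $10^{-n}(\pi+2)/9$ in absolute value. So this difference has a zero in $[x,x+h]$, which gives equal values at distance $h>|I|/400$.

By Theorem 3, for $d\ge2$ the least width that separates compact sets, and the least width that approximates all continuous real functions, both lie between $2d-1$ and $2d+6$.

## References

[1] B. Chu, B. Weinkove, The minimal width of neural networks and immersions of real projective space, arXiv:2610.20229, 2026.

[2] G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Systems 2 (1989) 303–314.

[3] A.N. Gorban′, Approximation of continuous functions of several variables by an arbitrary nonlinear continuous function of one variable, linear functions, and their superpositions, Appl. Math. Lett. 11 (3) (1998) 45–49.

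[4] G. Gripenberg, Approximation by neural networks with a bounded number of nodes at each level, J. Approx. Theory 122 (2003) 260–266.

[5] B. Hanin, M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278, 2017.

[6] H. Hopf, Über die Sehnen ebener Kontinuen und die Schleifen geschlossener Wege, Comment. Math. Helv. 9 (1937) 303–319.

[7] V. Ismailov, Universality of shallow and deep neural networks on non-Euclidean spaces, arXiv:2602.23381, 2026.

[8] P. Kidger, T. Lyons, Universal approximation with deep narrow networks, Proc. Mach. Learn. Res. 125 (2020) 2306–2327.

[9] M. Kneser, Summenmengen in lokalkompakten abelschen Gruppen, Math. Z. 66 (1956) 88–110.

[10] A. Kratsios, S. Brugiapaglia, B.J. Kim, G. Cousins, H. Sáez de Ocáriz Borde, Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation, arXiv:2606.26705, 2026.

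[11] M. Leshno, V.Y. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993) 861–867.

[12] S. Park, C. Yun, J. Lee, J. Shin, Minimum width for universal approximation, arXiv:2006.08859, 2020.

[13] D. Preiss, Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities, Ann. of Math. 125 (1987) 537–643.

[14] J. Ren, L.-H. Lim, Low-dimensional topology of deep neural networks, arXiv:2606.31856, 2026.

[15] W. Rudin, Real and Complex Analysis, 3rd Edition, McGraw-Hill, New York, 1987.

[16] R. Salem, On some singular monotonic functions which are strictly increasing, Trans. Amer. Math. Soc. 53 (1943) 427–439.

[17] J. Shin, N. Kim, G. Hwang, S. Park, Minimum width for universal approximation using squashable activation functions, Proc. Mach. Learn. Res. 267 (2025) 55096–55121.
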